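# Weighted Kolmogorov Smirnov testing: how the null distribution depends on the weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting null distribution of the Weighted Kolmogorov Smirnov (WKS) test depends on the whole vector of gene weights. It is proved that, for ranked weights, this dependence is monotone: steeper weights, in the sense of the Lorenz order or of a weaker order, make the two-sided statistic stochastically larger. For the one-sided statistic the same statement is false. It becomes true above $\sqrt{\pi/2}$ times the root mean square of the normalized weights, and that constant is sharp for the weaker order. In particular, one-sided critical values are monotone at all levels up to $e^{-\pi}\simeq4.3\%$. For weights in arbitrary order, a sharp explicit bound on the two-sided p-value is obtained. These results explain the ordering observed numerically by Charmpi and Ycart, and give asymptotically valid critical values without simulation.

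## 1 Introduction

In Gene Set Enrichment Analysis (Subramanian et al., 2005), every gene carries a weight, and one asks whether a given set of genes is unusually placed in the ranked list. Charmpi and Ycart (2015) represent the genes by points of $[0,1]$, and the weights by a function $g$ with integral $1$ and primitive $G$. Under the null hypothesis, a gene set is a uniform sample $U_1,\dots,U_n$. Their WKS test is based on
$$
Z_n(t)=\sqrt n\left(\frac{\sum_{k}g(U_k)\,\mathbb I_{U_k\le t}}{\sum_k g(U_k)}-G(t)\right).
$$
For continuous positive $g$, they prove that $Z_n$ converges weakly to
$$
Z(t)=\int_0^t g\,dW-G(t)\int_0^1 g\,dW,
$$
where $W$ is a standard Brownian motion. Two-sided and one-sided p-values are therefore computed from
$$
F_g(x)=\mathbb P(\sup|Z|\le x),\qquad F_g^+(x)=\mathbb P(\sup Z\le x).
$$

Write $F_k$ for $F_{g_k}$, where $g_0=1$ and $g_k(t)=(k+1)(1-t^{1/k})$. Charmpi and Ycart found by simulation that $F_0>F_1>\dots>F_4$, and related this to the increasing steepness of $g_k$. They also found $F_4<F_g<F_0$ on all the expression data they examined. This raises a general question. Does making the weights more unequal always raise the critical values of the test?

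Subsequent work has dealt with the computation of the distribution for a given $g$. Kordzakhia, Novikov and Ycart (2017) reduce it to a boundary crossing problem, through the representation (2) below, and derive fast approximations. Kordzakhia and Novikov (2017) bound the error made by using piecewise linear boundaries. We know of no comparison theorem in terms of steepness. Anderson's inequality gives $F_g\le F_0$ immediately from (2), but it does not order two general weight functions, because the covariances in (2) need not be comparable.

A *weight function* will be any nonnegative $g\in L^2[0,1]$ with integral $1$. It is *ranked* if it is nonincreasing. Set
$$
H(t)=\int_0^tg^2(u)\,du,\qquad \sigma^2=H(1).
$$
Since $G$ and $H$ are constant on the same intervals, the relation $Q(G(t))=H(t)$ defines an increasing bijection $Q$ from $[0,1]$ onto $[0,\sigma^2]$. If $g$ is ranked, $Q$ is concave, and $Q(p)$ cumulates the squared weights of the top genes that carry a share $p$ of the total weight. Objects attached to a second weight function $\tilde g$ carry a tilde.

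We say that $\tilde g$ is *steeper* than $g$, and write $g\preceq\tilde g$, if both are ranked and $Q\le\tilde Q$. The Lorenz order $G\le\tilde G$ between ranked functions implies $g\preceq\tilde g$ (Lemma 2.1).

**Theorem 1.1.** *If $g\preceq\tilde g$, then $F_{\tilde g}(x)\le F_g(x)$ for all $x>0$. The inequality is strict if $\sigma<\tilde\sigma$. In particular it is strict for ranked weight functions such that $G\le\tilde G$ and $G\neq\tilde G$.*

The one-sided test, which separates up-regulated from down-regulated gene sets, behaves differently. Throughout,
$$
x_0=\sqrt{\pi/2}.
$$

**Theorem 1.2.**

1. *If $g\preceq\tilde g$, then $F^+_{\tilde g}(x)\le F^+_g(x)$ for all $x\ge x_0\sigma$.*
2. *For every $c<x_0$, there exist $g\preceq\tilde g$ with $\sigma=\tilde\sigma$, and $x>c\sigma$, such that $F^+_{\tilde g}(x)>F^+_g(x)$.*
3. *If $g$ is ranked, continuous, positive and not constant, then $F^+_g(x)>F^+_{g_0}(x)=1-e^{-2x^2}$ for all small enough $x>0$, although $g_0\preceq g$.*

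The last result needs no ranking. Let $B$ be a standard Brownian bridge, $\xi$ an independent standard normal variable, and $\Phi$ the distribution function of $\xi$. For $0\le\rho\le1$, define
$$
L_\rho(x)=\mathbb P\Big(\sup_{0\le s\le 1}|B(s)+\rho\,\xi s|\le x\Big).
$$
Thus $L_0$ is the Kolmogorov distribution function, and $L_1$ is that of $\sup_{[0,1]}|W|$.

**Theorem 1.3.** *Let $g$ be any weight function, and let $\rho\in[0,1]$ satisfy $(1-\rho)g\le\sigma^2$ (the value $\rho=1$ is always allowed). Then for all $x>0$,*
$$
L_\rho(x)\le F_g(\sigma x)\le L_0(x).
$$
*For each $\rho$ and $x$ both bounds are best possible, even among ranked, continuous, positive weight functions. For $\rho>0$,*
$$
L_\rho(x)=\sum_{k\in\mathbb Z}(-1)^ke^{-2k^2x^2(1-\rho^2)}\Big[\Phi\big(\tfrac x\rho-2k\rho x\big)-\Phi\big(-\tfrac x\rho-2k\rho x\big)\Big].\tag{1}
$$

The new part of Theorem 1.3 is the lower bound, which is the one needed to control the level of the test. All three theorems concern the limiting distribution, and nothing is claimed for finite $n$.

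Section 2 contains the proofs. Section 3 applies the results to the curves $F_k$, to transformations of the data, and to the calculation of critical values.

## 2 Theoretical background

The supremum norm is denoted by $\|\cdot\|$, and the centered normal density with variance $t$ by $\varphi_t$. Three classical inequalities will be used. Let $X$ be a centered Gaussian vector, $C$ a closed convex set, and $\Pi(y)=\mathbb P(X+y\in C)$.

- If $C$ is symmetric, then $\Pi(y)\le\Pi(0)$ (Anderson, 1955).
- The function $\log\Pi$ is concave (Prékopa, 1973).
- The function $\Phi^{-1}\circ\Pi$ is concave (Ehrhard, 1983).

They extend to the suprema considered here by taking limits along dyadic grids.

### 2.1 Changes of time

**Lemma 2.1.** *Let $g,\tilde g$ be ranked, with $G\le\tilde G$. Then $g\preceq\tilde g$, and $\sigma<\tilde\sigma$ unless $G=\tilde G$.*

*Proof.* For $t>0$ and $c\ge0$, one has $H(t)-cG(t)\le\int_0^1g\,(g-c)_+$, with equality for $c=g(t)$. Hence
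$$
Q(p)=\inf_{c\ge0}\Big\{cp+\int_0^1g\,(g-c)_+\Big\}.
$$
The function $w\mapsto w(w-c)_+$ is convex on $[0,\infty)$. By the Hardy–Littlewood–Pólya majorization inequality, the integral does not decrease when $g$ is replaced by $\tilde g$. So $Q\le\tilde Q$.

Next, $\tilde\sigma^2-\sigma^2=\int(\tilde g-g)^2+2\int g(\tilde g-g)$. The last integral equals $\int_0^\infty(\tilde G-G)(|\{g>c\}|)\,dc$, which is nonnegative. ∎

For any continuous nondecreasing $Q$ on $[0,1]$ with $Q(0)=0$, set
$$
X_Q(p)=W(Q(p))-p\,W(Q(1)).
$$
If $Q$ comes from $g$, then $Z$ is distributed as $X_Q\circ G$. So $F_g$ and $F_g^+$ are the distribution functions of $\|X_Q\|$ and $\max X_Q$.

When $Q$ is strictly increasing and $Q(1)=\sigma^2$, let $\theta(s)=Q^{-1}(\sigma^2s)$ and $h(s)=s-\theta(s)$. By scaling, as processes on $[0,1]$,
$$
\sigma^{-1}X_Q(\theta(s))\overset{d}{=}W(s)-\theta(s)W(1)=B(s)+\xi h(s),\tag{2}
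$$
where $\xi=W(1)$ and $B(s)=W(s)-s\xi$. If $Q$ is concave, so is $h$. For fixed $\sigma$, increasing $Q$ increases $h$.

The converse construction will provide examples. Let $\theta$ be convex and $C^1$, with $\theta(0)=0$, $\theta(1)=1$ and $\theta'>0$. Choose $\sigma^2\ge\int_0^1\theta'^2$, and set
$$
t(s)=\sigma^{-2}\int_0^s\theta'^2,\qquad g(t(s))=\frac{\sigma^2}{\theta'(s)},\qquad g=0\text{ on }(t(1),1].\tag{3}
$$
Then $G(t(s))=\theta(s)$ and $H(t(s))=\sigma^2s$. Thus $g$ is a ranked weight function with the prescribed $\theta$ and $\sigma$. It is continuous and positive if $\sigma^2=\int\theta'^2$.

Denote by $\mathcal H$ the convex set of concave, piecewise linear functions $h$ on $[0,1]$ such that $h(0)=h(1)=0$ and $h(s)\le s$. The main task is to compare the processes (2) for two ordered elements of $\mathcal H$.

### 2.2 The two-sided comparison

**Proposition 2.2.** *Let $h\le\tilde h$ belong to $\mathcal H$. For all real $z$ and all $x>0$,*
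$$
\mathbb P(\|B+z\tilde h\|\le x)\le\mathbb P(\|B+zh\|\le x).
$$

*Proof.* By symmetry, assume $z\ge0$. Let $\psi=\tilde h-h$ and $f=z(h+\tau\psi)$, for $0\le\tau\le1$. Fix $m\ge2$. The vector $\big((B+f)(k/m)\big)_{0<k<m}$ has a density $q$ proportional to
$$
\exp\Big(-\frac m2\sum_{j=1}^m(y_j-y_{j-1})^2+\sum_{j=1}^{m-1}c_jy_j\Big),\qquad y_0=y_m=0,
$$
where $c_j=m\big(2f(\frac jm)-f(\frac{j-1}m)-f(\frac{j+1}m)\big)$. By concavity, $c_j\ge0$.

Let $q_k^\pm$ be the integral of $q$ over the face $y_k=\pm x$ of the cube $[-x,x]^{m-1}$. Changing $\tau$ translates $q$. Hence the derivative in $\tau$ of the probability of the cube is
$$
-z\sum_k\psi(k/m)\,(q_k^+-q_k^-).
$$
Write $y_j=\varepsilon_jw_j$, with $\varepsilon_j=\pm1$, $w_j\in[0,x]$ and $w_k=x$. Then $q_k^+-q_k^-$ is the integral over $(w_j)_{j\ne k}$ of a positive function multiplied by
$$
\sum_{\varepsilon\in\{-1,1\}^{m-1}}\varepsilon_k\exp\Big(m\sum_{j=1}^{m-2}w_jw_{j+1}\varepsilon_j\varepsilon_{j+1}+\sum_{j=1}^{m-1}c_jw_j\varepsilon_j\Big).
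$$
Expand the exponential as a power series. All coefficients are nonnegative, and every monomial in $\varepsilon$ has a nonnegative sum over $\{-1,1\}^{m-1}$. So $q_k^+\ge q_k^-$. (This is the first correlation inequality for Ising ferromagnets, due to Griffiths (1967) and Kelly and Sherman (1968).)

The probability of the cube is therefore nonincreasing in $\tau$. Let $m\to\infty$ along powers of $2$. ∎

### 2.3 The one-sided comparison

For the one-sided statistic, increasing $h$ raises the maximum when $\xi>0$ and lowers it when $\xi<0$. These two effects will be compared conditionally on the value and location of the maximum. The required estimate uses the classical device of comparing a curved boundary with its tangent (see Lerche, 1986).

**Lemma 2.3.** *Let $R$ be a three-dimensional Bessel bridge from $x>0$ to $0$ on $[0,s]$, and let $N(t)=R(t)-x(1-t/s)$. Let $\nu$ be a nonnegative measure with finite support in $(0,s)$, and $\beta$ a Brownian bridge from $0$ to $0$ on $[0,s]$. Set*
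$$
a=\int t\,d\nu(t),\qquad V=\operatorname{Var}\int\beta\,d\nu,\qquad \ell(z)=\mathbb E\exp\Big(-z\int N\,d\nu-\frac{Vz^2}2\Big).
$$
*Then for $z\ge0$,*
$$
\ell(-z)\le1+\frac{az}x,\qquad \ell(z)\ge\Big(1-\frac{az}x\Big)_+,\qquad \ell(z)\ge\exp\Big(-\frac{az}x-\frac{Vz^2}2\Big).
$$

*Proof.* Let $\lambda_\epsilon$ be the affine function on $[0,s]$ going from $x$ to $\epsilon>0$. Choose $u\in(0,s)$ such that $\nu$ is carried by $[0,s-u]$. On that interval, consider $\lambda_\epsilon+\beta$ conditioned to stay positive on $[0,s]$. With respect to Brownian motion started at $x$ and killed at $0$, it has density
$$
\frac{\varphi_u(y-\epsilon)-\varphi_u(y+\epsilon)}{\varphi_s(x-\epsilon)-\varphi_s(x+\epsilon)},
$$
where $y$ is the position at time $s-u$. As $\epsilon\to0$, this converges boundedly to $\varphi_u'(y)/\varphi_s'(x)$, which is the density of $R$. So the exponential moments converge, and the Cameron–Martin formula gives, for all real $z$,
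$$
\ell(z)=\lim_{\epsilon\to0}\frac{\mathbb P(\lambda_\epsilon+\beta-zK>0\text{ on }[0,s])}{\mathbb P(\lambda_\epsilon+\beta>0\text{ on }[0,s])},\qquad K(t)=\int\Big(t\wedge t'-\frac{tt'}s\Big)d\nu(t').
$$
Now $0\le K(t)\le a(1-t/s)$, and a bridge from $y$ to $\epsilon$ stays positive with probability $1-e^{-2y_+\epsilon/s}$. Replacing $K$ by $a(1-t/s)$ proves the first two bounds.

Letting $z\to0$ in the first bound gives $\mathbb E\int N\,d\nu\le a/x$. The third bound then follows from Jensen's inequality. ∎

The constant $x_0$ enters through the next lemma. Set
$$
\delta=x_0-1/x_0,\qquad r(u)=e^{x_0u}(1-u/x_0)_+ .
$$

**Lemma 2.4.** *For $a\ge0$, $0\le b\le1$ and $c\ge1$,*
$$
\int_0^\infty z\,e^{-cz^2/2}\Big[e^{a(\delta z-z^2/2)}\,r(bz)-e^{-a\delta z}\,r(-bz)\Big]dz\ge0 .
$$

*Proof.* Let
$$
\Delta_{a,b}(z)=e^{a(2\delta z-z^2/2)}r(bz)-r(-bz),\qquad I(a,b)=\int_0^\infty ze^{-z^2/2}\Delta_{a,b}(z)\,dz.
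$$
For $bz\ge x_0$, $\Delta_{a,b}(z)$ is negative. For $0\le bz<x_0$, it has the sign of
$$
a(2\delta z-z^2/2)+2x_0bz-2\operatorname{artanh}(bz/x_0),
$$
which is concave in $z$ and vanishes at $0$. So there is $z_0\in[0,\infty)$ such that $\Delta_{a,b}\ge0$ before $z_0$ and $\Delta_{a,b}\le0$ after it. For every positive nonincreasing function $\omega$, it follows that
$$
\int_0^\infty\omega(z)\,ze^{-z^2/2}\Delta_{a,b}(z)\,dz\ge\omega(z_0)\,I(a,b).\tag{4}
$$
Taking $\omega(z)=e^{-(c-1)z^2/2-a\delta z}$ reduces the lemma to $I(a,b)\ge0$.

First let $a=0$. The substitution $y=x_0-z$ gives
$$
I(0,1)=\int_{\mathbb R}ze^{-z^2/2}r(z)\,dz=\frac{e^{x_0^2/2}}{x_0}\int_0^\infty(x_0-y)\,y\,e^{-y^2/2}dy=0,
$$
by the choice of $x_0$. For $0<b<1$, substitute $u=bz$ and apply (4) to $\Delta_{0,1}$, with $\omega(u)=e^{-(b^{-2}-1)u^2/2}$. This gives $I(0,b)\ge0$. Also $I(0,0)=0$.

For general $a$, the inequality $e^u\ge1+u$ gives
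$$
I(a,b)\ge I(0,b)+\frac a2\int_0^\infty(4\delta-z)\,z^2e^{-z^2/2}r(bz)\,dz.
$$
It remains to show that the probability density proportional to $z^2e^{-z^2/2}r(bz)$ on $(0,\infty)$ has mean at most $4\delta$. For $0\le u<x_0$ and $d=x_0-u$,
$$
\frac{u\,r'(u)}{r(u)}=x_0^2+1-x_0\Big(d+\frac1d\Big)\le(x_0-1)^2 .
$$
Integrating by parts, $\int_0^\infty z^4e^{-z^2/2}r(bz)\,dz=\int_0^\infty e^{-z^2/2}\,(z^3r(bz))'\,dz$. So the second moment of that density is at most $3+(x_0-1)^2<3.1$. This suffices, since $(4\delta)^2=16(\pi/2-2+2/\pi)>3.3$. ∎

**Proposition 2.5.** *Let $h\le\tilde h$ belong to $\mathcal H$. For all $x\ge x_0$,*
$$
\mathbb P\big(\max(B+\xi\tilde h)\le x\big)\le\mathbb P\big(\max(B+\xi h)\le x\big).
$$

*Proof.* Let $\psi=\tilde h-h$ and $M_\tau=\max(B+\xi(h+\tau\psi))$. For each $\tau$, the law of this process is absolutely continuous with respect to that of $B$. So the maximum is almost surely attained at a single point $J_\tau$.

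The map $\tau\mapsto M_\tau$ is Lipschitz with constant $|\xi|\,\|\psi\|$. It has derivative $\xi\psi(J_\tau)$ wherever the maximizer is unique. Hence, for every nondecreasing $C^1$ function $\chi$ with compactly supported derivative,
$$
\frac d{d\tau}\mathbb E\,\chi(M_\tau)=\mathbb E\big[\xi\,\chi'(M_\tau)\,\psi(J_\tau)\big].\tag{5}
$$
It suffices to prove that (5) is nonnegative for $0\le\tau\le1$, whenever $\chi'$ is supported in $(x_0,\infty)$. One then lets $\chi$ tend to $\mathbb I_{(x,\infty)}$.

Fix $\tau$, and write $h$ again for $h+\tau\psi\in\mathcal H$. The measure $\mu=-h''$ on $(0,1)$ is nonnegative and has finite support, and $h(t)=\int(t\wedge u-tu)\,d\mu(u)$. Let
$$
Y=\int B\,d\mu=\int h'\,dB,\qquad v=\operatorname{Var}Y.
$$
Denote by $M$ the maximum of $B$ and by $J$ its location. By the Cameron–Martin formula, (5) equals $(2\pi)^{-1/2}\,\mathbb E[\chi'(M)\psi(J)D(M,J)]$, where
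$$
D(x,s)=\int_{\mathbb R}z\,e^{-(1+v)z^2/2}\;\mathbb E\big[e^{zY}\mid M=x,\,J=s\big]\,dz.
$$
We show that $D(x,s)\ge0$ for $x\ge x_0$ and $s\in(0,1)$ outside the support of $\mu$.

Given $M=x$ and $J=s$, the processes $(x-B(t))_{t\le s}$ and $(x-B(1-t))_{t\le1-s}$ are independent three-dimensional Bessel bridges from $x$ to $0$. This is the decomposition at the maximum (see Asmussen, Glynn and Pitman, 1995). Apply Lemma 2.3 to the first bridge with the restriction of $\mu$ to $(0,s)$, and to the second with the reflected restriction of $\mu$ to $(s,1)$. Call the resulting quantities $(a,V_1,\ell_1)$ and $(b,V_2,\ell_2)$, so that
$$
a=\int_{(0,s)}t\,d\mu(t),\qquad b=\int_{(s,1)}(1-t)\,d\mu(t).
$$
Then
$$
D(x,s)=\int_{\mathbb R}z\,e^{-cz^2/2}\Lambda(z)\,dz,\qquad\Lambda(z)=e^{\kappa z}\ell_1(z)\ell_2(z),
$$
with
$$
\kappa=x\Big(\frac as+\frac b{1-s}\Big)\ge x_0(a+b),\qquad c=1+v-V_1-V_2 .
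$$
Since $V_1+V_2=\operatorname{Var}(Y\mid B(s))\le v$, one has $c\ge1$. The condition $h(t)\le t$ gives two further bounds:
$$
b\le h'(0)\le1,\qquad V_1\le\operatorname{Var}\int_{(0,s)}B\,d\mu\le\int_{(0,s)}h\,d\mu\le a .
$$
Let $z\ge0$. In Lemma 2.3, use the third bound for $\ell_1(z)$, the second for $\ell_2(z)$, and the first for $\ell_1(-z)$ and $\ell_2(-z)$. Since $x\ge x_0$, this yields
$$
\Lambda(z)\ge e^{a(\delta z-z^2/2)}r(bz),\qquad\Lambda(-z)\le e^{-a\delta z}r(-bz).
$$
Lemma 2.4 now gives $D(x,s)\ge0$. ∎

### 2.4 Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.1 and of Theorem 1.2(1).*

**Step 1: equal values of $\sigma$.** Let $Q\le\bar Q$ be continuous, concave and nondecreasing, both equal to $0$ at $0$ and to $\sigma^2$ at $1$. We claim that
$$
\begin{aligned}
\mathbb P(\|X_{\bar Q}\|\le x)&\le\mathbb P(\|X_Q\|\le x)&&\text{for }x>0,\\
\mathbb P(\max X_{\bar Q}\le x)&\le\mathbb P(\max X_Q\le x)&&\text{for }x\ge x_0\sigma .
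\end{aligned}\tag{6}
$$
If both functions are piecewise linear and strictly increasing, this follows from (2) and Propositions 2.2 and 2.5.

In general, replace each function by $(1-1/n)$ times its linear interpolation at the points $j/n$, plus $\sigma^2p/n$. The hypotheses are preserved, and the processes converge uniformly, almost surely. So (6) holds at common continuity points of the distribution functions. By right continuity it holds on the stated ranges.

**Step 2: general case.** Let $g\preceq\tilde g$, and take $\bar Q=\min(\tilde Q,\sigma^2)$. Then (6) applies to $Q$ and $\bar Q$. The function $\tilde Q-\bar Q$ is nondecreasing, and the covariance of $X_Q$ is linear in $Q$. Therefore
$$
X_{\tilde Q}\overset d=X_{\bar Q}+X',
$$
where $X'$ is independent of $X_{\bar Q}$ and distributed as $X_{\tilde Q-\bar Q}$.

For the two-sided statistic, let $\Pi(y)=\mathbb P(\|X_{\bar Q}+y\|\le x)$. Anderson's inequality and (6) give
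$$
F_{\tilde g}(x)=\mathbb E\,\Pi(X')\le\Pi(0)\le F_g(x).
$$
Moreover $\Pi(0)>0$, and $\Pi(y)\to0$ as $\|y\|\to\infty$. If $\sigma<\tilde\sigma$, then $\|X'\|$ is unbounded, so the first inequality is strict. With Lemma 2.1, this proves Theorem 1.1.

For the one-sided statistic, let $x\ge x_0\sigma$ and $\Pi(y)=\mathbb P(\max(X_{\bar Q}+y)\le x)$. The functions $Q_n=\min(n\bar Q,\sigma^2)$ reach the value $\sigma^2$ at points tending to $0$. Hence $\max X_{Q_n}\to\max_{[0,\sigma^2]}W$. Applying (6) to $\bar Q\le Q_n$ gives
$$
\Pi(0)\ge2\Phi(x_0)-1>\tfrac12 .
$$
We deduce that $\Pi(y)+\Pi(-y)\le2\Pi(0)$ for all $y$. This is clear if one of the two terms vanishes. Otherwise, let $m=\Phi^{-1}(\Pi(0))>0$. Ehrhard's inequality gives $\Phi^{-1}(\Pi(y))+\Phi^{-1}(\Pi(-y))\le2m$, and $\Phi(m+d)+\Phi(m-d)\le2\Phi(m)$ for all $d$.

Since $X'$ is symmetric, $F^+_{\tilde g}(x)=\mathbb E\,\Pi(X')\le\Pi(0)\le F_g^+(x)$. ∎

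*Proof of Theorem 1.2(2).* Assume $c>0$, and choose $c'\in(c,x_0)$. Let $\chi$ be as in (5), not constant, with $\chi'$ supported in $(c,c')$. Let $\psi\ge0$ be smooth and nonzero, with compact support in $\{s>0:\,x_0\sqrt{1-s}>c'\}$.

Let $M$ be the maximum of $W$ on $[0,1]$, and $J$ its location. The density of $(M,J,M-W(1))$ at $(x,s,y)$ is
$$
\frac{xy}{\pi s^{3/2}(1-s)^{3/2}}\exp\Big(-\frac{x^2}{2s}-\frac{y^2}{2(1-s)}\Big)
$$
(Karatzas and Shreve, 1991, section 2.8). So $\mathbb E[W(1)\mid M,J]=M-x_0\sqrt{1-J}$, and
$$
\mathbb E\big[W(1)\,\chi'(M)\,\psi(J)\big]<0 .\tag{7}
$$
For $n\ge2$, set
$$
\theta_n(s)=(1-2/n)\,s^n+(s+s^2)/n .\tag{8}
$$
The process $W-\theta_nW(1)$ converges to $W$ uniformly on compact subsets of $[0,1)$. On $[1-\epsilon,1]$, it exceeds $\max(0,W(1))$ by at most the oscillation of $W$ on that interval. Almost surely $M>\max(0,W(1))$. So the maximum of this process and its location converge to $M$ and $J$.

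Formula (5) remains valid, with the same proof, for $h(s)=s-\theta_n(s)$ and the present $\psi$. By (7) and dominated convergence, it is negative at $\tau=0$ for some large $n$. Fix that $n$.

Since $\theta_n'\ge1/n$ and $\theta_n''\ge2/n$, the function $\tilde\theta=\theta_n-\tau\psi$ is convex with positive derivative for small $\tau>0$. For small $\tau$ one also has $\mathbb E\chi(M_\tau)<\mathbb E\chi(M_0)$. Hence $\mathbb P(M_\tau\le y)>\mathbb P(M_0\le y)$ for some $y\in(c,c')$.

Construct $g$ from $\theta_n$ and $\tilde g$ from $\tilde\theta$ by (3), with the same large $\sigma$. Since $\tilde\theta\le\theta_n$, one has $g\preceq\tilde g$. By (2), $F_{\tilde g}^+(\sigma y)>F_g^+(\sigma y)$. ∎

*Proof of Theorem 1.2(3).* Here $\theta'(H(t)/\sigma^2)=\sigma^2/g(t)$. So $\mu=-h''=d\theta'$ is a finite, nonzero, nonnegative measure without atoms, and $v=\int h'^2=\sigma^2-1$. Let $Y=\int B\,d\mu$. Applying the Cameron–Martin formula in (2) and integrating over $\xi$ gives
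$$
F_g^+(x)=\sigma^{-1}\,\mathbb E\big[e^{Y^2/(2\sigma^2)};\ \max B\le x/\sigma\big].
$$
As $x\to0$, the probability of this event is equivalent to $2x^2/\sigma^2$. Conditionally on it, $-B$ converges weakly to the normalized Brownian excursion (Durrett, Iglehart and Miller, 1977). The excursion is distributed as the Euclidean norm of a three-dimensional Brownian bridge $\mathbf B$ (Revuz and Yor, 1999, chapter XII). By Fatou's lemma,
$$
\begin{aligned}
\liminf_{x\to0}\frac{F_g^+(x)}{2x^2}&\ge\sigma^{-3}\,\mathbb E\exp\frac{(\int|\mathbf B|\,d\mu)^2}{2\sigma^2}\\
&>\sigma^{-3}\,\mathbb E\exp\frac{|\int\mathbf B\,d\mu|^2}{2\sigma^2}=\sigma^{-3}\Big(1-\frac v{\sigma^2}\Big)^{-3/2}=1 .
\end{aligned}
$$
The triangle inequality is strict because the support of $\mu$ contains two points of $(0,1)$, at which the values of $\mathbf B$ are almost surely not collinear. Since $1-e^{-2x^2}\le2x^2$, the result follows. ∎

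### 2.5 Proof of Theorem 1.3

The upper bound is Anderson's inequality applied to (2), conditionally on $\xi$. It is attained by $g=1$.

The hypothesis $(1-\rho)g\le\sigma^2$ implies that $\theta(s)-(1-\rho)s$ is nondecreasing. If $\rho=0$, then $h=0$ and there is nothing more to prove. Otherwise $h(s)=\rho(s-\eta(s))$, where $\eta$ is a continuous distribution function on $[0,1]$. Conditioning on $z=\rho\xi$, it suffices to prove that for $|z|<x$,
$$
\mathbb P\Big(\sup_s|B(s)+zs-z\eta(s)|\le x\Big)\ge\mathbb P\Big(\sup_s|B(s)+zs|\le x\Big),\tag{9}
$$
since the right-hand side vanishes for $|z|>x$.

By Prékopa's theorem, the set of right-continuous $\eta$ satisfying (9) is convex. It is also closed under uniform limits. So it is enough to treat $\eta=\mathbb I_{[u,1]}$, for $0<u<1$.

Let
$$
p_t(y)=\sum_{k\in\mathbb Z}(-1)^k\varphi_t(y-2kx),\qquad y\in\mathbb R.
$$
On $[-x,x]$, this is the density of Brownian motion started at $0$ and killed at $\pm x$. It is even and satisfies $p_t(y+2x)=-p_t(y)$. In particular $p_t(y)\le0$ for $x\le|y|\le3x$.

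The process $B(s)+zs$ is $W$ conditioned on $W(1)=z$. So the right-hand side of (9) is $p_1(z)/\varphi_1(z)$. By the Markov property at time $u$ and the symmetry of the killed transition density, $\varphi_1(z)$ times the left-hand side is
$$
\begin{aligned}
\int_{-x}^xp_u(y)\,p_{1-u}(y-z)\,\mathbb I_{|y-z|\le x}\,dy&\ge\int_{-x}^xp_u(y)\,p_{1-u}(y-z)\,dy\\
&=\int_{\mathbb R}\varphi_u(y)\,p_{1-u}(y-z)\,dy=p_1(z).
\end{aligned}
$$
The inequality holds because $|y-z|\le2x$, so that only nonpositive terms are added. The next equality follows by expanding $p_u$ and using the antiperiodicity of $p_{1-u}$. This proves (9).

Integrating $p_1(z)/\varphi_1(z)=\sum_k(-1)^ke^{2kxz-2k^2x^2}$ against $\varphi_{\rho^2}(z)$ over $[-x,x]$ gives (1).

For sharpness, take $\theta(s)=(1-\rho)s+\rho\,\theta_n(s)$, with $\theta_n$ as in (8). Apply (3) with $\sigma^2=\int\theta'^2$. The resulting $g$ is ranked, continuous and positive, and satisfies $(1-\rho)g\le\sigma^2$. The process (2) is $B(s)+\rho\xi(s-\theta_n(s))$. It converges to $B(s)+\rho\xi s$ uniformly on compact subsets of $[0,1)$. As $s\to1$, its absolute value is at most $\rho|\xi|+o(1)$, uniformly in $n$. So its supremum norm converges to $\sup_s|B(s)+\rho\xi s|$, and $F_g(\sigma x)\to L_\rho(x)$. ∎

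## 3 Statistical Application

The following remark gives a convenient criterion for the Lorenz order. If $g/\tilde g$ is nondecreasing, then $g-\tilde g$ changes sign at most once, from negative to positive. Since its integral is zero, $G\le\tilde G$.

### 3.1 Comparison with the reference curves

Define $g_k$ and $F_k$ as in the introduction for all real $k>0$. Let $g_\infty(t)=-\log t$, which corresponds to exponentially distributed weights.

**Corollary 3.1.**

1. *For $0\le k<l\le\infty$ and all $x>0$, $F_l(x)<F_k(x)$.*
2. *Let $g$ be ranked and almost everywhere positive. For $w\ge0$, let $P(w)=|\{g>w\}|$ be the proportion of weights above $w$. If $P^{1/k}$ is concave on $\{P>0\}$, then $F_k\le F_g\le F_0$. If $\log P$ is concave there, then $F_\infty\le F_g\le F_0$.*
3. *If $\sigma^2>5/3$, then $F_g(x)<F_4(x)$ for all small enough $x>0$.*

*Proof.* (1) The primitive of $g_k$ is $t+t\int_0^{-\log t}e^{-u/k}du$, which is strictly increasing in $k$ for $0<t<1$. Apply Theorem 1.1.

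(2) Inverting the convex function $1-P^{1/k}$ shows that $g(t)=\gamma(1-t^{1/k})$ almost everywhere, with $\gamma$ concave and nonnegative. Then $\gamma(y)/y$ is nonincreasing, so $g/g_k$ is nondecreasing. Theorem 1.1 applies to $g_0\preceq g\preceq g_k$. For $g_\infty$, invert $-\log P$ instead.

(3) One has $\int g_4^2=5/3$. Theorem 1.3 gives $F_g(x)\le L_0(x/\sigma)$ and $F_4(x)\ge L_1(x\sqrt{3/5})$. By the classical series, $\log L_0(y)$ and $\log L_1(y)$ are both equivalent to $-\pi^2/(8y^2)$ as $y\to0$. ∎

Item 1 proves the simulated ordering of Charmpi and Ycart. Item 2 gives a sufficient condition for their empirical lower bound $F_4$. It also shows that exponential weights are the worst case among log-concave weight distributions. By item 3, the bound $F_4$ fails as soon as the coefficient of variation of the weights exceeds $\sqrt{2/3}$.

### 3.2 Transformations of the weights

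Define the critical values
$$
c_\alpha(g)=\sup\{x:1-F_g(x)\ge\alpha\},\qquad c^+_\alpha(g)=\sup\{x:1-F^+_g(x)\ge\alpha\}.
$$

**Corollary 3.2.** *If $g\preceq\tilde g$, then $c_\alpha(g)\le c_\alpha(\tilde g)$ for all $\alpha\in(0,1)$, and $c^+_\alpha(g)\le c^+_\alpha(\tilde g)$ for all $\alpha\in(0,e^{-\pi}]$.*

*Proof.* The first assertion follows from Theorem 1.1. For the second, apply (6) to the functions $\sigma^2p\le Q(p)$. This gives $1-F_g^+(x_0\sigma)\ge e^{-2x_0^2}=e^{-\pi}$. So the supremum defining $c^+_\alpha(g)$ may be restricted to $x\ge x_0\sigma$, where Theorem 1.2(1) applies. ∎

Suppose that positive ranked weights $w$ are replaced by $f(w)$ and renormalized, where $f$ is positive and nondecreasing, and $f(w)/w$ is nonincreasing. By the criterion above, the new weights are less steep. So the critical values in Corollary 3.2 can only decrease. This covers $\log(1+w)$, truncation from above, and the addition of a positive constant. It also shows that these critical values are nondecreasing in the exponent when weights are raised to a power, as in Subramanian et al. (2005).

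Averaging ranked weights over consecutive blocks replaces $G$ by its linear interpolation, which is smaller. Critical values computed from such a coarsened vector therefore err on the liberal side.

### 3.3 Critical values without simulation

For raw weights $w_1,\dots,w_N$ in any order, the parameters of Theorem 1.3 may be taken as
$$
\sigma^2=\frac{N\sum w_i^2}{(\sum w_i)^2},\qquad\rho=1-\frac{\sum w_i^2}{(\max w_i)\sum w_i}.
$$
The asymptotic two-sided p-value of an observed value $x$ lies between $1-L_0(x/\sigma)$ and $1-L_\rho(x/\sigma)$. For rank statistics, $g=g_1$, so that $\sigma^2=4/3$ and $\rho=1/3$. The two series then place the 5% critical value between $1.56$ and $1.67$.

A tempting shortcut is to use the Kolmogorov table with the effective sample size $n/\sigma^2$, rejecting at the 5% level when $\sup|Z_n|>1.358\,\sigma$. By Theorem 1.3, this is never conservative. Its worst asymptotic level is $1-L_1(1.358)\simeq35\%$. The smallest multiple of $\sigma$ that is valid for all weight functions is the 95% quantile of $L_1$, which is about $2.24$.

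## 4 Conclusion

For ranked weights, the limiting two-sided WKS statistic increases stochastically with the steepness of the weights. The one-sided statistic does so above $\sigma\sqrt{\pi/2}$, a range that contains its critical values at all levels up to $e^{-\pi}$. Near zero, its comparison with constant weights is reversed. A table computed once for a steep reference function can thus be used for all flatter vectors. For weights in arbitrary order, formula (1) bounds the two-sided p-value using only the mean, the mean square and the maximum of the weights.

One natural question is not settled here. Among all rearrangements of a given weight function, does the ranked one minimize $F_g(x)$ for every $x$? The sharpness of Theorem 1.3 among ranked weights is consistent with a positive answer. Such an answer would extend Theorem 1.1 to the case where only the steeper vector is ranked.
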